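\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\sS}{\sigma_{\mathfrak{s}}}
\newcommand{\sL}{\sigma_{\mathfrak{l}}}
\newcommand{\de}{d_{\mathrm{eff}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TN}{\mathcal{T}_{\mathrm{noise}}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Oracle Complexity of Heavy-Tailed Convex Optimization\\ in Large Effective Dimension: Beyond Hard Clipping}
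\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient noise with a finite $\p$-th moment, $\p\in(1,2]$, has two scales: a bound $\sL$ for its norm and a bound $\sS$ for its one-dimensional projections. \citet{liu26} showed that the generalized effective dimension $\de=\sL^2/\sS^2$ governs nonsmooth convex optimization, and that the leading noise term of Clipped SGD has the optimal order in expectation. We ask whether the oracle complexity has an exact value when $\de$ is large, and whether clipping attains it. For $G$-Lipschitz convex functions with initial distance $D$, we prove that the dimension-free minimax number of queries for accuracy $\epsilon$ is
\[
(1+o(1))\int_{\epsilon/D}^{\infty}\frac{2\,\mathrm{d}m}{mI(m)},\qquad I(m)=\min_{a+b=m,\ a,b\ge0}\left\{\frac{a^2}{G^2}+\frac1{\de}\Big(\frac b{\sS}\Big)^{\frac{\p}{\p-1}}\right\},
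\]
as $\de$, $GD/\epsilon$ and $\sS D/\epsilon$ grow at arbitrary relative speeds. When the noise dominates, the integral is asymptotic to $(2-\frac2{\p})\de(\sS D/\epsilon)^{\p/(\p-1)}$. For $\p<2$ the threshold is sharp: the best success probability passes from $o(1)$ to $1-o(1)$ there. The upper bound is attained by SGD with an explicit soft clipping rule. The lower bound holds for all randomized algorithms in polynomial dimension. Lastly, for every $\p<2$, we show that Clipped SGD misses the optimal constant in the noise-dominated regime under every deterministic choice of stepsizes, thresholds and averaging weights. The factor it loses in queries is $\Omega(1/(\p-1))$ as $\p\to1$.
\end{abstract}

\section{Introduction}

A stochastic first-order method sees the gradient only through an unbiased estimate. When the error of this estimate has a finite $\p$-th moment for some $\p<2$ but possibly no variance, the usual remedy is to pass the estimate through $\clip_\tau(g)=\min\{1,\tau/\|g\|\}g$ before taking a step. The resulting method, Clipped SGD, converges at the rate $T^{1/\p-1}$ on Lipschitz convex functions \citep{lz23}, and this exponent is optimal \citep{ny83,vural22}.

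\citet{liu26} refined this theory by bounding the projections of the noise (by $\sS$) separately from its norm (by $\sL$). With $\de=\sL^2/\sS^2$, the leading term of the expected error of Clipped SGD becomes $\sS D(\de/T)^{1-1/\p}$, and a lower bound matches it up to a constant factor.

The refinement has a consequence that seems to have gone unexamined. At the clipping threshold used by Liu, the worst-case noise produces about $\de$ large gradients during the whole run. Under the classical assumption $\de=1$, the outcome thus depends on a handful of rare events. For large $\de$, those events obey a law of large numbers. One may then hope for an exact answer, as in the theorem of \citet{pinsker80} for nonparametric estimation. This leads to our question:
\begin{center}
\emph{What is the exact oracle complexity when $\de$ is large, and does clipping attain it?}
\end{center}
Order-optimal bounds cannot settle either part. An unspecified factor $C$ in the error is a factor $C^{\p/(\p-1)}$ in the number of queries.

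This work answers both parts for general convex objectives. First, we determine the complexity up to a factor $1+o(1)$ (Theorem \ref{thm:main}). A single integral covers the deterministic regime, the noise-dominated regime and the transition between them. Second, we give a method that attains it. The method multiplies each gradient by a scalar, as clipping does, but shrinks very large gradients toward zero. Third, we prove that no deterministic tuning of Clipped SGD attains it when $\p<2$ and the noise dominates (Theorem \ref{thm:clip}).

Two ideas drive the proofs: 1. A pointwise inequality trades bias against variance with no loss in the constant. 2. A hard function penalizes the coordinates on which the noise falls, with weights that cancel the progress made by every observed gradient.

\subsection{Related Work}

\textbf{Rates under two moment bounds.} Directional moments of order below two were studied for mean estimation by \citet{cher22}. Effective dimension entered the analysis of Clipped SGD through \citet{das24} for $\p=2$ and \citet{liu26} for all $\p$. Since then, \citet{zhang26} have closed the gap between Liu's high-probability upper and lower bounds, and \citet{liu26last} has treated the last iterate. To our knowledge, the former is the sharpest minimax result for this noise class. It determines the statistical terms up to factors depending on $\p$.

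\textbf{Exact constants.} Without noise, the minimax error is $GD/\sqrt{T+1}$ \citep{dt16}. Recent exact results with noise include optimal SGD stepsizes for smooth problems with finite variance \citep{gs26} and an optimal failure exponent for a subgradient method \citep{vp26}. Sharp constants in heavy-tailed mean estimation are studied by \citet{catoni12}, \citet{lv22} and \citet{vpz26}. Of these, \citet{lv22} also exploits a large effective dimension, assuming a finite variance, and \citet{vpz26} covers moments below two. We know of no earlier exact minimax constant for convex optimization in Liu's class with $\p<2$.

\textbf{Techniques.} Pairing a least favorable noise law with an optimal nonlinearity is the approach of \citet{huber64}, brought to stochastic approximation by \citet{pt80}. We bound the bias by H\"older's inequality and the directional moment, as \citet{liu26} does. Our lower bound uses the chain of \citet{ny83}, random rotations \citep{ws16}, and oracles that are rarely informative \citep{ny83,arj23,liu26}. What we add is the weighting that makes all responses orthogonal to one hidden vector.

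\section{Preliminary}

\textbf{Notation.} We write $[T]=\{1,\dots,T\}$ and $u_+=\max\{u,0\}$. The norm $\|\cdot\|$ is Euclidean, $\|Z\|_{L^k}=(\E|Z|^k)^{1/k}$, and $\Pi_{\X}$ is the projection onto $\X$. Throughout,
\[
\p\in(1,2],\qquad \q=\frac{\p}{\p-1},\qquad \gamma=\frac2{\q}=2-\frac2{\p}\in(0,1].
\]
We minimize a convex function $f:\R^d\to\R$ over a closed convex set $\X$, given a point $x_1\in\X$. The model is the general convex case of \citet{liu26} with no regularizer.

\begin{assumption}\label{a1}
The minimum $f_\star$ of $f$ over $\X$ is attained at a point $x_\star$ with $\|x_1-x_\star\|\le D$.
\end{assumption}
\begin{assumption}\label{a2}
At each $x\in\X$, a subgradient $\nabla f(x)$ with $\|\nabla f(x)\|\le G$ is fixed.
\end{assumption}
\begin{assumption}\label{a3}
A query at $x\in\X$ returns $g(x,\xi)$, where $\xi$ is a fresh sample from a fixed law. The noise $\mathbf d=g(x,\xi)-\nabla f(x)$ has mean zero, $\E\|\mathbf d\|^{\p}\le\sL^{\p}$, and $\E|\ip e{\mathbf d}|^{\p}\le\sS^{\p}$ for all unit vectors $e$. Here $0<\sS\le\sL$.
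\end{assumption}

Let $T_\star(\epsilon)$ be the least $T$ such that, for every $d$, $\X$ and $x_1$, some randomized algorithm with $T$ queries has expected error at most $\epsilon$ on all instances satisfying these assumptions. Algorithms know $\p,G,D,\sS,\sL$. Define
\begin{equation}\label{eq:def}
I(m)=\min_{a+b=m,\ a,b\ge0}\left\{\frac{a^2}{G^2}+\frac{b^{\q}}{\de\sS^{\q}}\right\},\qquad
\cT(\epsilon)=\int_{\epsilon/D}^\infty\frac{2\,\mathrm{d}m}{mI(m)},\qquad
\TN(\epsilon)=\gamma\de\Big(\frac{\sS D}\epsilon\Big)^{\q}.
\end{equation}
The last quantity is the value of the integral when $a$ is forced to be zero. Asymptotic statements refer to a fixed $\p$ and an arbitrary sequence of parameters along which
\begin{equation}\label{eq:limit}
\min\{\de,\ GD/\epsilon,\ \sS D/\epsilon\}\to\infty .
\end{equation}

The minimizer in $I(m)$ is $a=\lambda G^2$, $b=(\gamma\lambda\de\sS^{\q})^{1/(\q-1)}$, where $\lambda>0$ is determined by $a+b=m$. We attach to it
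\begin{equation}\label{eq:par}
\pi=\Big(\frac b{\sS}\Big)^{\q},\qquad r=\sL\pi^{-1/\p},\qquad I_a=\frac{a^2}{G^2},\qquad I_b=\frac\pi{\de},\qquad \beta=\frac{1-\gamma}\gamma I_b .
\end{equation}
Thus $I=I_a+I_b$. A subscript $t$ on any of these quantities means evaluation at $m=m_t$.

\section{Soft-Clipped Stochastic Gradient Descent}

For $\p<2$ and $u\ge0$, let $h(u)$ be the unique solution in $(0,1]$ of
\begin{equation}\label{eq:h}
\gamma\Big(\frac{1-h}{1-\gamma}\Big)^{\q-1}=hu^2 .
\end{equation}
For $\p=2$, let $h\equiv1$.

\begin{algorithm}[H]
\caption{Soft-Clipped SGD}\label{alg}
\textbf{Input:} $x_1\in\X$, accuracy $\epsilon>0$, tolerance $\kappa\in(0,1/2]$; set $\rho_1=D$

\textbf{for} $t=1,2,\dots$, as long as $\rho_t>\kappa D$, \textbf{do}

\quad $m_t=\epsilon/\rho_t$, \quad $\eta_t=\rho_t\lambda_t$, \quad $g_t=g(x_t,\xi_t)$, \quad $h_t=h\big((\|g_t\|-G)_+/r_t\big)$

\quad $x_{t+1}=\Pi_{\X}(x_t-\eta_th_tg_t)$, \quad $\rho_{t+1}=\rho_t\sqrt{1-I_t}$

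\textbf{end for}, and let $T$ be the number of steps taken

\textbf{Output:} $\bar x=\sum_{t=1}^T\alpha_tx_t\big/\sum_{t=1}^T\alpha_t$, where $\alpha_t=\eta_t\prod_{s=t+1}^T(1+\beta_s)$
\end{algorithm}

The schedule and the horizon are deterministic. Beyond an SGD step, each iteration requires one norm and the solution of two monotone scalar equations.

For $\p<2$, the method differs from Clipped SGD in two ways. First, $h(u)$ decays like $u^{-2}$, so the length of $h_tg_t$ tends to zero as $\|g_t\|\to\infty$. Second, the scale $r_t$ decreases during the run, whereas the thresholds of \citet{liu26} are constant or increasing.

\section{Exact Oracle Complexity}

\subsection{The Asymptotic Value}

\begin{thm}\label{thm:main}
In the limit \eqref{eq:limit},
\[
T_\star(\epsilon)=(1+o(1))\,\cT(\epsilon).
\]
Moreover, let $\p<2$ and fix $\delta\in(0,1)$. With $(1+\delta)\cT(\epsilon)$ queries, a suitably tuned Algorithm \ref{alg} finds an $\epsilon$-optimal point with probability $1-o(1)$ on every instance. With $(1-\delta)\cT(\epsilon)$ queries, every algorithm has an instance on which it does so with probability $o(1)$.
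\end{thm}

\begin{cor}\label{cor}
If in addition $(GD/\epsilon)^2=o(\TN(\epsilon))$, then
\[
T_\star(\epsilon)=(1+o(1))\,\TN(\epsilon)=(1+o(1))\Big(2-\frac2{\p}\Big)\de\Big(\frac{\sS D}\epsilon\Big)^{\frac{\p}{\p-1}}.
\]
\end{cor}

Solving $T=\TN(\epsilon)$ for $\epsilon$ gives $(2-\frac2{\p})^{1-\frac1{\p}}\sS^{\frac2{\p}-1}\sL^{2-\frac2{\p}}DT^{\frac1{\p}-1}$. This is the leading in-expectation term of \citet{liu26}, now with its sharp constant.

For $\p=2$, we have $I(m)=m^2/(G^2+\sL^2)$ and $\cT(\epsilon)=(G^2+\sL^2)D^2/\epsilon^2$. Hence the textbook guarantee for SGD keeps its constant even when $\sS=o(\sL)$.

For $\p<2$, the deterministic and stochastic costs do not simply add. Put $b=\theta m$ in \eqref{eq:def}, use $\theta^{\q}<\theta^2$ for $\theta\in(0,1)$, and minimize over $\theta$. This gives $1/I(m)>G^2/m^2+\de(\sS/m)^{\q}$, and so $\cT(\epsilon)>(GD/\epsilon)^2+\TN(\epsilon)$.

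\subsection{A Nonasymptotic Upper Bound}

The upper bound in expectation holds for every $\de\ge1$, with explicit error terms.

\begin{thm}\label{thm:ub}
Suppose Assumptions \ref{a1}--\ref{a3} hold and $\nu=\epsilon/(\kappa D\min\{G,\sS\})\le1/2$. Let $\zeta=\frac{\q}4\nu^{\q/2-1}$ if $\p<2$, and $\zeta=0$ if $\p=2$. Then Algorithm \ref{alg} satisfies
\[
T\le(1-\nu^2)^{-\q/2}\,\cT(\epsilon),\qquad \E[f(\bar x)-f_\star]\le\frac{1+\zeta+\kappa^2}{1-\nu}\,\epsilon .
\]
If $\p<2$ and $\kappa$ is fixed, then $\Pr[f(\bar x)-f_\star>(1+2\kappa^2)\epsilon]=o(1)$ in the limit \eqref{eq:limit}, uniformly over instances.
\end{thm}

\section{Proof Sketch and New Insights}

This section is informal. Complete proofs are in Appendices \ref{app:I}--\ref{app:clip}.

\textbf{The integral.} Suppose the iterate is at distance $\rho$ from $x_\star$ and is not $\epsilon$-optimal. By convexity, the mean gradient has a component of at least $m=\epsilon/\rho$ along $x-x_\star$. The best step along an observed gradient lowers $\rho^2$ by the fraction $\cos^2\phi$, where $\phi$ is the angle between that gradient and $x-x_\star$.

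The oracle has two ways to keep this fraction small. It can place a part $a$ of the signal in an ordinary gradient of length $G$, which concedes $a^2/G^2$. It can place the remaining part $b$ in an event of probability $\pi$. The directional moment then forces $\pi\ge(b/\sS)^{\q}$. At this value of $\pi$, the norm moment allows $\cos^2\phi=1/\de$, so the oracle concedes $\pi/\de$ on average. The best split concedes $I(m)$. Integrating $\mathrm{d}\ln\rho^2/\mathrm{d}t=-I(\epsilon/\rho)$ yields $\cT(\epsilon)$.

\textbf{The nonlinearity.} Multiplying the gradient by $h$ creates a bias controlled by $\E(1-h)^{\q}$ and leaves a second moment controlled by $\E h^2u^2$. The next lemma bounds a combination of the two by the $\p$-th moment. It is tight at the radius $u=1$ used by the oracle above.

\begin{lem}\label{lem:h}
For $\p<2$ and all $u\ge0$,
\[
(1-\gamma)\Big(\frac{1-h(u)}{1-\gamma}\Big)^{\q}+\frac{h(u)^2u^2}{\gamma^2}\le(2-\gamma)u^{\p},
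\]
with equality at $u=1$. Moreover, $uh(u)$ is bounded by a constant depending only on $\p$.
\end{lem}

The algorithm does not know its distance to $x_\star$, so it follows the nominal distance $\rho_t$. The discrepancy between the squares of the two distances obeys a linear recursion, and the weights $\alpha_t$ make that recursion telescope.

\textbf{The hard instance.} A rare gradient points partly toward $x_\star$ and mostly along a fresh noise coordinate. We charge for movement along that coordinate at the price that cancels the gain. Equivalently, we fix a vector $w$ and make the responses orthogonal to it. The objective stays above $\epsilon$ on their span. As noise coordinates are revealed, the part of $w$ that must be hidden grows, and its squared norm increases at the relative rate $I$. The oracle can afford this for about $\cT(\epsilon)$ queries.

\section{Lower Bounds}

\subsection{All Algorithms}

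\begin{thm}\label{thm:lb}
Fix $\delta\in(0,1)$. There is $c=c(\p,\delta)>0$ such that the following holds in the limit \eqref{eq:limit}. For every randomized algorithm making at most $(1-\delta)\cT(\epsilon)$ queries, some instance satisfying Assumptions \ref{a1}--\ref{a3} forces an error of at least $(1+c)\epsilon$ with probability $1-o(1)$. The instance has $\X=\R^d$, with $d$ polynomial in $\cT(\epsilon)$ and $\de$.
\end{thm}

Queries and outputs are arbitrary points of $\R^d$. The oracle has no memory, as Assumption \ref{a3} requires. In particular, the bound covers methods that query one point many times and aggregate the responses robustly.

\subsection{Clipped SGD}

By Clipped SGD we mean $x_{t+1}=x_t-\eta_t\clip_{\tau_t}(g_t)$ on $\R^d$, with output a convex combination of $x_1,\dots,x_{T+1}$. The stepsizes $\eta_t>0$, thresholds $\tau_t\in(0,\infty]$ and combination weights are deterministic, and may depend on all problem parameters. This includes the schedules for Clipped SGD in \citet{liu26}, as well as unclipped SGD.

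\begin{thm}\label{thm:clip}
For every $\p\in(1,2)$ there is a constant
\[
K_{\p}>\max\Big\{1,\ \frac{(2-\p)^2}{8(\p-1)}\Big\}
\]
such that, eventually in the limit \eqref{eq:limit}, every version of Clipped SGD with $T\le K_{\p}\TN(\epsilon)$ has expected error greater than $\epsilon$ on some instance satisfying Assumptions \ref{a1}--\ref{a3}.
\end{thm}

In the regime of Corollary \ref{cor}, Clipped SGD therefore needs at least $(K_{\p}-o(1))T_\star(\epsilon)$ queries. The cause is that it gives full weight to gradients at the threshold. Against a low threshold, the oracle places uninformative noise there. Against a high threshold, it makes the noise rarer and larger.

\begin{rem}
The unbounded loss as $\p\to1$ concerns queries at a given accuracy. A factor $K$ in queries corresponds to a factor $K^{1/\q}$ in accuracy, so Theorem \ref{thm:clip} is consistent with the order optimality proved by \citet{liu26}.
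\end{rem}

\section{Conclusion and Future Work}

When the generalized effective dimension is large, heavy-tailed nonsmooth convex optimization has an explicit asymptotic oracle complexity. A soft clipping rule attains it and hard clipping does not. Three questions remain open.

\textbf{Bounded effective dimension.} For fixed $\de$ and $\p<2$, Theorem \ref{thm:ub} still applies, but we do not know the sharp constant.

\textbf{Small ambient dimension.} Our hard instance has $d$ much larger than $\de$. The constant may be smaller when the two are comparable.

\textbf{Other objectives.} We have not treated regularizers or strong convexity.

\appendix

\section{Properties of $I$ and $\cT$}\label{app:I}

\begin{lem}\label{lem:I}
The quantities in \eqref{eq:def} and \eqref{eq:par} have the following properties.
\begin{enumerate}
\item $\lambda a=\lambda^2G^2=I_a$, \ $\lambda b=I_b/\gamma$, \ $\lambda m=I+\beta$, \ $\pi r=\sqrt{\de}\,b$, \ and $\lambda r=1/(\gamma\sqrt{\de})$.
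\item $a$, $b$ and $a/m$ are nondecreasing in $m$, and $I_a/I\ge a/m$.
\item For $c\ge1$, we have $c^2I(m)\le I(cm)\le c^{\q}I(m)$ and $c^{-\q}\cT(\epsilon)\le\cT(c\epsilon)\le c^{-2}\cT(\epsilon)$. Dividing $G,\sS,\sL$ by $c$ changes $\cT(\epsilon)$ into $\cT(c\epsilon)$.
\end{enumerate}
\end{lem}
\begin{proof}
Part 1 follows by substitution. For part 2, both $a$ and $b$ increase with $\lambda$, and $b/a$ is nonincreasing because $\q\ge2$. Also $I_a/I=a/(a+\gamma b)$. For part 3, write $I(cm)=\min_{a+b=m}\{c^2a^2/G^2+c^{\q}b^{\q}/(\de\sS^{\q})\}$ and change variables in the integral.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a small $\kappa$ and run Algorithm \ref{alg} with accuracy $\epsilon/(1+2\kappa^2)$. Then $\nu,\zeta\to0$. By Theorem \ref{thm:ub}, the error is eventually at most $\epsilon$ in expectation, and for $\p<2$ also with probability $1-o(1)$. By Lemma \ref{lem:I}, the number of queries is at most $(1+o(1))(1+2\kappa^2)^{\q}\cT(\epsilon)$. Since $\kappa$ is arbitrary, the upper bounds follow. The lower bounds follow from Theorem \ref{thm:lb}.
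\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $I_0(m)=m^{\q}/(\de\sS^{\q})$. As $I\le I_0$, we have $\cT\ge\TN$. Fix $M>1$. For $\epsilon/D\le m\le M\epsilon/D$, the hypothesis gives $(a/m)^2\le G^2I_0(m)/m^2=o(1)$. Hence $I(m)\ge I_0(b)=(1-o(1))I_0(m)$ on this range. By Lemma \ref{lem:I},
\[
(1-M^{-2})\cT(\epsilon)\le\cT(\epsilon)-\cT(M\epsilon)\le(1+o(1))\TN(\epsilon).
\]
Now let $M\to\infty$.
\end{proof}

\section{Proofs for the Upper Bound}

\begin{proof}[Proof of Lemma \ref{lem:h}]
For $u>0$, let
\[
\Psi(u)=\min_{0\le h\le1}\Big\{(1-\gamma)\Big(\frac{1-h}{1-\gamma}\Big)^{\q}+\frac{h^2u^2}{\gamma^2}\Big\}.
\]
The objective is strictly convex in $h$, and its stationarity condition is \eqref{eq:h}. So the minimizer is $h(u)$, which decreases in $u$ and has $h(1)=\gamma$. By \eqref{eq:h}, the first summand at the minimizer equals $h(1-h)u^2/\gamma$. Stationarity also gives $\Psi'(u)=2h^2u/\gamma^2$. Therefore
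\[
\frac{u\Psi'(u)}{\Psi(u)}=\frac{2h}{h+\gamma(1-h)} .
\]
This ratio decreases in $u$ and equals $2/(2-\gamma)=\p$ at $u=1$. Hence $\Psi(u)/u^{\p}$ is largest at $u=1$, where its value is $2-\gamma$. The case $u=0$ is immediate. Finally, $h^2u^2\le hu^2\le\gamma(1-\gamma)^{1-\q}$.
\end{proof}

Write $\Delta_t=f(x_t)-f_\star$, $R_t=\|x_t-x_\star\|$ and $\widetilde R_{t+1}=\|x_t-\eta_th_tg_t-x_\star\|\ge R_{t+1}$. Let $\E_{t-1}$ denote expectation given $\xi_1,\dots,\xi_{t-1}$. For $t\le T$ we have $m_t\le\epsilon/(\kappa D)$, and so $I_t\le\nu^2$ and $\pi_t\le\nu^{\q}$.

\begin{lem}\label{lem:step}
In the setting of Theorem \ref{thm:ub}, for every $t\le T$,
\[
\E_{t-1}\widetilde R_{t+1}^2-\rho_{t+1}^2\le(1+\beta_t)(R_t^2-\rho_t^2)-2\eta_t\big[(1-\nu)\Delta_t-(1+\zeta)\epsilon\big].
\]
\end{lem}
\begin{proof}
Condition on the past and drop the index $t$. First let $\p<2$. Put $s=(\|g\|-G)_+\le\|\mathbf d\|$ and $u=s/r$, so that $\E u^{\p}\le\pi$. Define
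\[
X=\frac{\|1-h\|_{L^{\q}}}{(1-\gamma)\pi^{1/\q}},\qquad Y=\frac{\E[h^2u^2]}{\gamma^2\pi}.
\]
Lemma \ref{lem:h} gives $(1-\gamma)X^{\q}+Y\le2-\gamma$. By the weighted AM--GM inequality,
\begin{equation}\label{eq:shrink}
\|1-h\|_{L^{\q}}\le(1-\gamma)^{1/\p}(2-\gamma)^{1/\q}\pi^{1/\q}\le\pi^{1/\q}\le\nu .
\end{equation}
Since $\E\mathbf d=0$, convexity and H\"older's inequality give
\begin{align}
\E[h\ip g{x-x_\star}]&=\E[h]\ip{\nabla f(x)}{x-x_\star}-\E[(1-h)\ip{\mathbf d}{x-x_\star}]\notag\\
&\ge(1-\nu)\Delta-\sS R\|1-h\|_{L^{\q}}.\label{eq:lin}
\end{align}
Next, $h^2\|g\|^2\le G^2+2Gs+h^2s^2$ and $\E s\le\sL$. By Lemma \ref{lem:I}, $\lambda^2\E[h^2s^2]=I_bY$ and
\[
2\lambda^2G\sL=\frac2\gamma\pi^{1/\p-1/2}\sqrt{I_aI_b}\le\frac{\nu^{\q/2-1}I}\gamma\le2\zeta\lambda m .
\]
Therefore
\begin{equation}\label{eq:quad}
\lambda^2\E[h^2\|g\|^2]\le I_a+I_bY+2\zeta\lambda m .
\end{equation}
Put $z=R/\rho$. We have $\lambda\sS\|1-h\|_{L^{\q}}=\beta X$ and $\rho^2\lambda m=\eta\epsilon$. Expanding the square and using \eqref{eq:lin} and \eqref{eq:quad},
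\[
\E\widetilde R^2\le R^2-2\eta(1-\nu)\Delta+2\zeta\eta\epsilon+\rho^2(I_a+I_bY+2\beta Xz).
\]
Now use $Xz\le X^{\q}/\q+z^{\p}/\p$, the identity $2\beta/\q=(1-\gamma)I_b$, and $z^{\p}\le\frac{\p}2z^2+1-\frac{\p}2$. They give
\[
I_bY+2\beta Xz\le(2-\gamma)I_b+\frac{2\beta z^{\p}}{\p}=I_b+2\beta\Big(\frac1{\q}+\frac{z^{\p}}{\p}\Big)\le I_b+\beta(1+z^2).
\]
Hence
\begin{equation}\label{eq:rec}
\E\widetilde R^2\le(1+\beta)R^2+\rho^2(I+\beta)-2\eta(1-\nu)\Delta+2\zeta\eta\epsilon .
\end{equation}
For $\p=2$, \eqref{eq:rec} holds directly, since $h=1$, $\beta=0$ and $\lambda^2\E\|g\|^2\le\lambda^2(G^2+\sL^2)=I$. To finish, subtract $\rho^2(1-I)$ from both sides and use $\rho^2(I+\beta)=\eta\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
\emph{Number of steps.} We have $m_{t+1}^2=m_t^2/(1-I_t)$. By Lemma \ref{lem:I}, every step satisfies
\[
\int_{m_t}^{m_{t+1}}\frac{2\,\mathrm{d}m}{mI(m)}\ge\frac{-\ln(1-I_t)}{I(m_{t+1})}\ge(1-I_t)^{\q/2}\ge(1-\nu^2)^{\q/2}.
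\]
These integrals sum to at most $\cT(\epsilon)$, which bounds $T$.

\emph{Expected error.} Let $N_t=\widetilde R_{t+1}^2-\E_{t-1}\widetilde R_{t+1}^2$, $\Gamma_t=\prod_{s=t+1}^T(1+\beta_s)$ and $N=\sum_t\Gamma_tN_t$. Multiply Lemma \ref{lem:step} by $\Gamma_t$ and sum. Since $R_1\le\rho_1$ and $\rho_{T+1}\le\kappa D$,
\[
2\sum_t\alpha_t\big[(1-\nu)\Delta_t-(1+\zeta)\epsilon\big]\le\kappa^2D^2+N .
\]
The deterministic number $W=2\epsilon\sum_t\alpha_t$ satisfies $W\ge2\sum_t\rho_t^2I_t=2(D^2-\rho_{T+1}^2)\ge D^2$. By convexity,
\begin{equation}\label{eq:path}
f(\bar x)-f_\star\le\frac\epsilon{1-\nu}\Big(1+\zeta+\kappa^2+\frac NW\Big).
\end{equation}
As $\E N=0$, the bound in expectation follows.

\emph{Concentration.} Let $\p<2$ and fix $\kappa$. All estimates below are uniform in $t$ and in the instance. By Lemmas \ref{lem:h} and \ref{lem:I}, both $\lambda h\|g\|$ and $\lambda h\|\mathbf d\|$ are at most $2\lambda G+O(\lambda r)=o(1)$. With \eqref{eq:quad}, this gives $\lambda^4\E_{t-1}[h^4\|g\|^4]=o(I)$.

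Next, $hg-\nabla f(x)=h\mathbf d-(1-h)\nabla f(x)$. For a unit vector $e$, \eqref{eq:shrink} gives, once $\lambda h\|\mathbf d\|\le1$,
\[
\lambda^2\E_{t-1}\ip{hg-\nabla f(x)}e^2\le2(\lambda\sS)^{\p}+2\nu^2I_a=2\gamma^{-\p}\de^{1-\p}I_b+2\nu^2I_a=o(I).
\]
Thus $\E N_t^2=o(I_t)\,\rho_t^2(\E R_t^2+\rho_t^2)$. Since $\rho_T>\kappa D$, we have $\sum_tI_t\le\ln\kappa^{-2}+1$. Hence $\prod_t(1+\beta_t)=O(1)$, and \eqref{eq:rec} gives $\E R_t^2=O(D^2)$. The $N_t$ are martingale differences, so $\E N^2=o(D^4)$. Chebyshev's inequality and \eqref{eq:path} complete the proof.
\end{proof}

\section{Proof of the Lower Bound for All Algorithms}\label{app:lb}

This section proves Theorem \ref{thm:lb}.

\subsection{Reductions}

It suffices to build, for each fixed $\delta$, an instance with parameters $(1+o(1))(G,\sS,\sL)$ on which the error is at least $(1-o(1))\epsilon$ with probability $1-o(1)$. Indeed, apply this weaker statement with $\delta/2$, the parameters $(G,\sS,\sL)/(1+c)$ and the accuracy $(1+2c)\epsilon$. By Lemma \ref{lem:I}, its condition on the number of queries holds when $c$ is small.

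Translate and rescale so that $x_1=0$ and $\epsilon=D=1$. Then $G,\sS,\de\to\infty$. We may assume that the algorithm makes exactly $T=\lfloor(1-\delta)\cT(1)\rfloor$ queries. Since $\cT(1)\ge G^2$, we have $T\to\infty$ and $G^2=O(T)$.

By passing to subsequences, we may assume that the value of $b$ at $m=1$ either stays above a positive constant or tends to zero. We call the second alternative the \emph{noiseless case}. There, Lemma \ref{lem:I} gives $a/m\ge1-o(1)$ for all $m\ge1$, so $\cT(1)=(1+o(1))G^2$. In that case we halve $\delta$ and redefine $a=m$, $b=\pi=0$ and $I(m)=m^2/G^2$. The construction below is then used with no noise coordinates and an exact oracle.

\subsection{Hard Function and Oracle}

\textbf{Levels.} Set $m_1=1$ and $m_{t+1}^2=m_t^2(1+I_t)$. Then $\cT(m_t)-\cT(m_{t+1})\le\ln(1+I_t)/I_t\le1$. Hence $\cT(m_{T+1})\ge\delta\cT(1)$, and Lemma \ref{lem:I} gives
\[
m_{T+1}\le M:=\delta^{-1/2}.
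\]
In particular, $I_t$ and $\pi_t$ are $o(1)$, uniformly over $t\in[T+1]$.

\textbf{The hidden vector.} Let $J=\lceil\de T^6\rceil$ and $n=1+(T+1)(J+1)$. Label the standard basis of $\R^n$ by \emph{chain coordinates} $e_0,\dots,e_{T+1}$ and \emph{noise coordinates} $e_{t,j}$, where $t\in[T+1]$ and $j\in[J]$. Define
\[
w=e_0+\sum_{t=1}^{T+1}\frac{m_ta_t}Ge_t+\sum_{t,j}\frac{m_t}{\sqrt{\de}}e_{t,j}.
\]
For $t\in[T+1]$ and a set $A$ of noise indices, let $w_{t,A}$ be the restriction of $w$ to $\{0,\dots,t-1\}\cup A$. Put $\omega=\de^{-1/4}$. Call $(t,A)$ \emph{admissible} if $|A|\le T$ and $\|w_{t,A}\|^2\le m_t^2+\omega$. Finally, let
\[
v_{t,A}=w_{t,A}-Ge_t,\qquad S_{t,A}=\ip{v_{t,A}}w=\|w_{t,A}\|^2-m_ta_t .
\]

\begin{lem}\label{lem:S}
Uniformly over admissible pairs, $|S_{t,A}|\le(1+o(1))\,b_t\|w_{t,A}\|$.
\end{lem}
\begin{proof}
We have $\|w_{t,\emptyset}\|^2=1+\sum_{s<t}m_s^2I_{a,s}$. In the noiseless case this equals $m_t^2$, so $S_{t,\emptyset}=0$. Otherwise, put $\theta_s=a_s/m_s$. Part 2 of Lemma \ref{lem:I} gives
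\[
a_{s+1}^2-a_s^2\le\theta_{s+1}(m_{s+1}^2-m_s^2)=\theta_{s+1}m_s^2I_s\le m_s^2I_{a,s}+(\theta_{s+1}-\theta_s)M^2I_s .
\]
Sum over $s<t$. Since $a_1\le1$ and $\theta_s$ increases within $[0,1]$, we get $a_t^2\le\|w_{t,A}\|^2+o(1)$.

Thus $y=\|w_{t,A}\|\ge1$ lies within $o(1)$ of the interval $[\max\{1,a_t\},m_t]$. The map $y\mapsto y-m_ta_t/y$ increases from $-b_t$ to $b_t$ on $[a_t,m_t]$, and is $(1+M^2)$-Lipschitz on $[1,\infty)$. Hence $|S_{t,A}|/y\le b_t+o(1)$. The claim follows because $b_t\ge b_1$ is bounded away from zero.
\end{proof}

\textbf{The function.} Let $U\in\R^{d\times n}$ have orthonormal columns. For an admissible pair, put $k_{t,A}=2T+2-t-|A|\in[1,2T+1]$. Define
\[
\ell_{t,A}(x)=1+\ip{Uv_{t,A}}x+\frac{k_{t,A}}{T^2}(1+\|x\|),\qquad
f(x)=\max\Big\{\frac6T,\ \max_{(t,A)\text{ admissible}}\ell_{t,A}(x)\Big\}.
\]
This function is convex. Its Lipschitz constant is at most $G+\sqrt{M^2+1}+3/T=(1+o(1))G$. At the unit vector $x_\star=-Ue_0$, every $\ell_{t,A}$ is at most $6/T$. So $x_\star$ is a minimizer and $f_\star=6/T$.

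\textbf{The oracle.} At $x$, select the first active piece in a fixed order. If it is the constant piece, return $0$. If it is $\ell_{t,A}$, put
\[
\mathbf s=\frac{S_{t,A}}{\|w_{t,A}\|^2}w_{t,A},\qquad \chi=\frac{\sqrt{\de}\,S_{t,A}}{m_t}.
\]
Draw independently $B\sim\mathrm{Bernoulli}(\pi_t)$, $B'\sim\mathrm{Bernoulli}(T^{-2})$, and $Z$ uniform on $[J]$. Return $U\mathbf u+k_{t,A}T^{-2}x/\|x\|$, where $0/\|0\|=0$ and
\begin{equation}\label{eq:oracle}
\mathbf u=(v_{t,A}-\mathbf s)+\frac B{\pi_t}(\mathbf s-\chi e_{t,Z})+T^2B'\frac\chi J\sum_{j=1}^Je_{t,j}.
\end{equation}
In the noiseless case, take $\mathbf u=v_{t,A}$ and $B=B'=0$. We have $\E\mathbf u=v_{t,A}$, so the mean response is a subgradient. Both vectors in parentheses in \eqref{eq:oracle} are orthogonal to $w$. Hence
\begin{equation}\label{eq:perp}
\ip{\mathbf u}w=0\quad\text{whenever }B'=0 .
\end{equation}

We check the moments. By Lemma \ref{lem:S}, $\|\mathbf s\|\le(1+o(1))\sS\pi_t^{1/\q}$ and $|\chi|\le(1+o(1))\sL\pi_t^{1/\q}$. The noise $\mathbf u-v_{t,A}$ is a sum of three terms.
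\begin{itemize}
\item The length of $(B/\pi_t-1)\mathbf s$ has $L^{\p}$ norm at most $(\pi_t^{-1/\q}+1)\|\mathbf s\|\le(1+o(1))\sS$.
\item The length of $-B\chi e_{t,Z}/\pi_t$ has $L^{\p}$ norm at most $(1+o(1))\sL$. For a unit vector $e$, we have $\|\ip e{e_{t,Z}}\|_{L^{\p}}\le J^{-1/2}$. So each projection of this term has $L^{\p}$ norm $o(\sS)$.
\item The last term of \eqref{eq:oracle} has length at most $T^2|\chi|J^{-1/2}=o(\sS)$.
\end{itemize}
Since $\sS=o(\sL)$, Minkowski's inequality gives Assumption \ref{a3} with parameters $(1+o(1))(\sS,\sL)$.

\subsection{What the Algorithm Can Learn}

Fix the internal randomness of the algorithm and draw $U$ uniformly. Denote the queries by $y_1,\dots,y_T$ and the output by $y_{T+1}$. The identity of an active piece could leak information about $U$. We deal with this by a union bound over all possible histories.

A \emph{record} of length $t-1\le T$ is a sequence $(s_i,A_i',B_i,Z_i)_{i<t}$ with $B_i\in\{0,1\}$ and $Z_i\in[J]$, such that each $(s_i,A_i')$ is admissible, $s_i\le i$, and
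\[
A_i'\subseteq A_i:=\{(s_k,Z_k):k<i,\ B_k=1\}.
\]
Call the record \emph{light} if $(t,A_t)$ is admissible. A record determines vectors $\mathbf u_1,\dots,\mathbf u_{t-1}$ through \eqref{eq:oracle} with $B'=0$. By \eqref{eq:perp}, they lie in
\[
E=\big\{u\in\R^n:\ \mathrm{supp}(u)\subseteq\{0,\dots,t-1\}\cup A_t,\ \ip uw=0\big\}.
\]
Feed the algorithm the responses $U\mathbf u_i+k_{s_i,A_i'}T^{-2}y_i/\|y_i\|$ prescribed by a fixed record. Its next point $y_t$ then depends on $U$ only through the restriction $U|_E$.

The \emph{test vectors} of a light record are
\[
v_{t,A_t}\qquad\text{and}\qquad v_{s,A}-v_{\min\{s,t\},A\cap A_t}\quad\text{for admissible }(s,A).
\]
The pair $(\min\{s,t\},A\cap A_t)$ is admissible, because shrinking the set in $(s,A)$ or in $(t,A_t)$ preserves admissibility. So all test vectors eventually have length at most $3G$. They are also orthogonal to $E$. For the first, $\ip u{v_{t,A_t}}=\ip uw=0$ for $u\in E$. The others vanish on $\{0,\dots,t-1\}\cup A_t$.

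Given $U|_E$ and a nonzero test vector $v$, the vector $Uv/\|v\|$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. A uniform unit vector in $\R^k$ has a given coordinate larger than $\vartheta$ in absolute value with probability at most $2e^{-k\vartheta^2/2}$. Hence the inequality
\begin{equation}\label{eq:hidden}
|\ip{Uv}{y_t}|\le T^{-2}\|y_t\|
\end{equation}
fails with probability at most $2\exp(-(d-n)/(18G^2T^4))$. There are $\exp(O(T^2\ln n))$ pairs of a light record and a test vector. Take $d=n+\lceil CG^2T^6\ln n\rceil$ for a large constant $C$. Then, with probability $1-o(1)$, \eqref{eq:hidden} holds for all these pairs. This $d$ is polynomial in $T$ and $\de$.

\subsection{The Actual Run}

If query $i$ selects a piece of level $s_i\le i$, put $N_i=(B_i-\pi_{s_i})m_{s_i}^2/\de$. Otherwise put $N_i=0$. Given $U$, these are martingale differences. Since $\pi_s$ and $m_s$ are nondecreasing in $s$,
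\[
\sum_{i\le T}\E N_i^2\le\frac{M^2}{\de}\sum_{i\le T}m_i^2I_{b,i}\le\frac{M^4}{\de}.
\]
By Doob's inequality, all partial sums of the $N_i$ are at most $\omega$, except with probability $M^4\de^{-1/2}$. Also, $B'=0$ at all queries, except with probability $1/T$. Assume these two events and \eqref{eq:hidden}.

We show by induction that, for each $t\le T+1$, the first $t-1$ responses form a record and $f(y_t)\ge1$. The empty sequence is a record. Suppose the first $t-1$ responses form one. It is light, because
\[
\|w_{t,A_t}\|^2-m_t^2\le\sum_{i<t}\frac{B_im_{s_i}^2-\pi_im_i^2}{\de}\le\sum_{i<t}N_i\le\omega .
\]
By \eqref{eq:hidden}, $f(y_t)\ge\ell_{t,A_t}(y_t)\ge1$. In particular, the constant piece is inactive.

Now let $(s,A)$ be admissible and different from $(s',A')=(\min\{s,t\},A\cap A_t)$. Then $k_{s',A'}\ge k_{s,A}+1$, and \eqref{eq:hidden} gives
\[
\ell_{s',A'}(y_t)-\ell_{s,A}(y_t)\ge T^{-2}(1+\|y_t\|)-T^{-2}\|y_t\|>0 .
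\]
So every active piece has $s\le t$ and $A\subseteq A_t$. If $t\le T$, the next response therefore extends the record.

We conclude that $f(y_{T+1})-f_\star\ge1-6/T$ with probability $1-o(1)$. Averaging over the internal randomness of the algorithm, we can fix one $U$ for which this remains true. \qed

\section{Proof of the Lower Bound for Clipped SGD}\label{app:clip}

This section proves Theorem \ref{thm:clip}. Let $\p<2$.

\subsection{A Noise Law for Each Threshold}

A \emph{profile} is a triple $(k,\theta,\varrho)$ with $k\in(0,1]$, $\theta\in[0,1)$ and $\varrho>0$. It specifies informative events (type 1) and decoys (type 2), with relative frequencies and radii
\[
\mu_1=k,\quad R_1=\Big(\frac{1-\theta}k\Big)^{1/\p},\qquad \mu_2=\theta\varrho^{-\p},\quad R_2=\varrho .
\]
Thus $\sum_i\mu_iR_i^{\p}=1$. Type 2 is omitted when $\theta=0$. For $\tau\in(0,\infty]$, put
\[
H_i=\min\{1,\tau/R_i\},\qquad \mathsf S=1-k^{1/\q}+k^{1/\q}H_1,\qquad \mathsf V=\sum_i\mu_iH_i^2R_i^2,\qquad \mathsf F=\mathsf S^2/\mathsf V .
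\]

\begin{lem}\label{lem:profile}
There are a number $F_0<\min\{1,8(\p-1)/(2-\p)^2\}$ and a finite set of profiles such that, for each $\tau\in(0,\infty]$, some profile in the set has $\mathsf F\le F_0$.
\end{lem}
\begin{proof}
We treat the two bounds separately. For each, we give one profile whose value is constant and below the bound on an interval $(0,\tau_0]$. We then give a profile below the bound for every $\tau\in[\tau_0,\infty]$. This suffices, since $\mathsf F$ is continuous in $\tau$ and $[\tau_0,\infty]$ is compact.

\emph{The bound $1$.} We have $\gamma^{\p}<\gamma<\p/2$. Choose $\tau_0>\gamma$ with $\tau_0^{\p}<\p/2$. For $\tau\le\tau_0$ and a small fixed $\theta>0$, the profile $(1,\theta,\tau_0)$ has
\[
1/\mathsf F=(1-\theta)^{2/\p}(1+\theta\tau_0^{-\p})>1 .
\]
For $\tau\in[\tau_0,1]$, take $\theta=0$. Then $\mathsf F=(1-k^{1/\q}+\tau k)^2/(\tau^2k)$. At $k=1$ this equals $1$ and has derivative $1-\gamma/\tau>0$, so some $k<1$ works. For $\tau>1$, take $\theta=0$ and $k<1$ close to $1$. Then $\mathsf F=k^{2/\p-1}<1$.

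\emph{The bound $8(\p-1)/(2-\p)^2$.} For $\tau\le\tau_0=1/\q$, the profile $(1,1/2,1/\q)$ has $\mathsf F=2^{2/\p}/(1+\q^{\p}/2)\le8/\q$. For finite $\tau\ge1/\q$, put $y=\q\tau$ and take the profile $(1/y,1/2,\tau)$. Then $\mathsf S\le(\ln y+2)/\q$ and $\mathsf V\ge\tau^{2-\p}/2$. Maximizing over $y\ge1$ gives
\[
\mathsf F\le2\q^{-\p}(\ln y+2)^2y^{\p-2}\le\frac8{\q(2-\p)^2}.
\]
Both values are below the bound, since $1/\q<\p-1$. For $\tau=\infty$, the profile $(1,1/2,\varrho)$ has $\mathsf F\le2\varrho^{\p-2}$, which is small for large $\varrho$.
\end{proof}

\subsection{Discarding a Rare Event}

Arbitrary stepsizes could let a rare event carry much of an expectation. The next lemma rules this out. Its proof is a standard truncation argument; compare \citet{js89}.

\begin{lem}\label{lem:ui}
Let $Y=\sum_{t=1}^TY_t$ be a sum of independent, bounded, centered variables. Let $\mathcal B$ be an event with $\Pr[\mathcal B\mid Y_t]\le\vartheta\le1$ almost surely for each $t$. Then $\E[(1+Y)_+\one_{\mathcal B^c}]\ge1-C\sqrt\vartheta$ for an absolute constant $C$.
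\end{lem}
\begin{proof}
Let $Q=(\sum_tY_t^2)^{1/2}$ and $L=4\E Q$; the case $L=0$ is trivial. The Marcinkiewicz--Zygmund inequality states that $\E Q\le C_1\E|Y|$ for an absolute constant $C_1$. By Markov's inequality, $\Pr[Q\le L]\ge3/4$. Put $Y_t'=Y_t\one[|Y_t|\le L]$ and $Y_t''=Y_t-Y_t'$.

The events $\{|Y_t|>L,\ \max_{s\ne t}|Y_s|\le L\}$ are disjoint. By independence, $\E Q\ge\frac34\sum_t\E|Y_t''|$. Next, $\Sigma=\sum_t(Y_t')^2$ has variance at most $L^2\E\Sigma$, and $\Sigma\le L^2$ with probability at least $3/4$. Hence $(\E\Sigma-L^2)_+^2\le\frac43L^2\E\Sigma$, which gives $\E\Sigma\le3L^2$.

Write $Y=\sum_t(Y_t'-\E Y_t')+\sum_t(Y_t''-\E Y_t'')$. Apply Cauchy--Schwarz to the first sum and the hypothesis to each term of the second. This yields
\[
\E[|Y|\one_{\mathcal B}]\le\sqrt{3\vartheta}\,L+\tfrac23\vartheta L\le C_2\sqrt\vartheta\,\E|Y|.
\]
Since $\E(1+Y)_+\ge\max\{1,\E|Y|/2\}$, we get $\E[(1+Y)_+\one_{\mathcal B^c}]\ge(1-\vartheta-2C_2\sqrt\vartheta)\,\E(1+Y)_+$. The claim follows.
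\end{proof}

\subsection{Hard Function and Oracle}

Fix $K\in(1,1/F_0)$ and let $1\le T\le K\TN(\epsilon)$. We build an instance with parameters $(1+o(1))(G,\sS,\sL)$ and expected error at least $(1-o(1))\epsilon$. By the rescaling in Appendix \ref{app:lb}, this proves the conclusion of the theorem for every $K_{\p}<1/F_0$. Lemma \ref{lem:profile} then allows a choice of $K_{\p}$ in the stated range. As before, normalize $x_1=0$ and $\epsilon=D=1$, and put $\omega=\de^{-1/4}$.

\textbf{Levels.} Choose $F\in(F_0,1/K)$. In this section, set
\[
m_1=1,\qquad \pi_t=(m_t/\sS)^{\q},\qquad r_t=\sL\pi_t^{-1/\p},\qquad m_{t+1}^2=m_t^2(1+F\pi_t/\de).
\]
Then $\pi_tr_t=\sqrt{\de}\,m_t$ and $\TN(m_t)-\TN(m_{t+1})\le F$. Hence $m_{T+1}\le M:=(1-FK)^{-1/\q}$, and $\pi_t=o(1)$ uniformly.

For each $t$, take the profile that Lemma \ref{lem:profile} assigns to $\tau=\tau_t/r_t$. We suppress its dependence on $t$. A \emph{type at level $t$} equals $i\in\{1,2\}$ with probability $\mu_i\pi_t$, and equals $0$ otherwise. Put $R_0=0$, $H_0=1$, and
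\[
u_0=u_2=1-k^{1/\q},\qquad u_1=u_0+\frac{k^{1/\q}}{k\pi_t},\qquad c_{t,i}=(1+\omega)^2\frac{m_t\mathsf SH_iR_i}{\sqrt{\de}\,\mathsf V}.
\]
For a random type $i$, we have $\E u_i=1$ and, eventually,
\begin{equation}\label{eq:weights}
\E c_{t,i}^2=(1+\omega)^4\,\mathsf F\,m_t^2\pi_t/\de\le m_{t+1}^2-m_t^2 .
\end{equation}
Since the set of profiles is finite, \eqref{eq:weights} also gives $c_{t,i}^2=O(1/\de)$ uniformly.

\textbf{The function.} Let $J=\lceil\de^2\rceil$. Use the coordinate $e_0$, \emph{clock coordinates} $e_1,\dots,e_T$, and noise coordinates $e_{t,i,j}$ for $t\in[T]$, $i\in\{1,2\}$ and $j\in[J]$. Give the noise index $z=(t,i,j)$ the weight $c_z=c_{t,i}$. Define
\[
f(x)=\Big(1+\ip{e_0}x+\max_{A:\ \sum_{z\in A}c_z^2\le M^2}\ \sum_{z\in A}c_z|\ip{e_z}x|\Big)_+ .
\]
This function is convex and $\sqrt{1+M^2}$-Lipschitz, and $f_\star=f(-e_0)=0$. Choose the subgradient $v(x)=0$ where $f$ vanishes. Elsewhere choose $v(x)=e_0+\sum_{z\in A}c_z\,\mathrm{sgn}(\ip{e_z}x)e_z$ for a maximizing $A$, with $\mathrm{sgn}(0)=0$.

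\textbf{The oracle.} At $x$, let $t-1$ be the number of nonzero clock coordinates. If $t>T$ or $\|v(x)\|^2>m_t^2+\omega$, return $v(x)$. Otherwise, independently draw a type $i$ at level $t$, a uniform sign $\varsigma$, and $Z$ uniform on $[J]$. Return
\[
g=u_iv(x)+\varsigma\,(e_t+r_tR_ie_{t,i,Z}),
\]
where the last term is absent for $i=0$. This oracle is unbiased and has no memory.

We have $\|u_i-1\|_{L^{\p}}\le1+\pi_t^{-1/\q}$, so the length of $(u_i-1)v(x)$ has $L^{\p}$ norm at most $(1+o(1))\sS$. The clock term has length $1=o(\sS)$. The length of the last term has $L^{\p}$ norm $\sL$, and its projections have $L^{\p}$ norm at most $\sL J^{-1/2}=o(\sS)$. Hence Assumption \ref{a3} holds with parameters $(1+o(1))(\sS,\sL)$.

\subsection{The Run of Clipped SGD}

Let $(i_t,\varsigma_t,Z_t)$ be the draws that the sample $\xi_t$ would produce at level $t$. They are independent across $t$. Let $\mathcal B$ be the event that $1+\sum_{s<t}c_{s,i_s}^2>m_t^2+\omega$ for some $t\le T+1$.

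By \eqref{eq:weights}, $\mathcal B$ requires a centered partial sum of the $c_{s,i_s}^2$ to exceed $\omega$. Each summand is $O(1/\de)$, and so is the total variance. Remove the $t$-th summand and apply Kolmogorov's inequality at level $\omega/2$. This gives $\Pr[\mathcal B\mid i_t]=O(\de^{-1/2})$ for every $t$.

Work on $\mathcal B^c$. By induction, $x_t$ has exactly $t-1$ nonzero clock coordinates, and its nonzero noise coordinates are among those drawn earlier. Hence $\|v(x_t)\|^2\le m_t^2+\omega$, and query $t$ is answered at level $t$. Define
\[
w=e_0-\sum_{t:\,i_t\ne0}\varsigma_tc_{t,i_t}e_{t,i_t,Z_t}.
\]
Then $f(x)\ge(1+\ip wx)_+$ for all $x$, and $\ip w{v(x_t)}\le(1+\omega)m_t^2$.

If $i=i_t\ne0$, then $r_tR_i\le\|g_t\|\le r_tR_i+O(1/\pi_t)\le(1+\omega)r_tR_i$. The clipping factor therefore lies in $[H_i/(1+\omega),H_i]$. If $i_t=0$, it is at most $H_0=1$. In all cases,
\[
\ip w{\clip_{\tau_t}(g_t)}\le X_t:=(1+\omega)m_t^2H_{i_t}u_{i_t}-\frac{H_{i_t}r_tR_{i_t}c_{t,i_t}}{1+\omega}.
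\]
The variable $X_t$ is a function of $i_t$, and is defined on $\mathcal B$ as well. We have $\E[H_{i_t}u_{i_t}]\le\mathsf S$ and $\E[H_{i_t}r_tR_{i_t}c_{t,i_t}]=(1+\omega)^2m_t^2\mathsf S$. Thus $\E X_t\le0$.

The output has the form $\bar x=-\sum_t\psi_t\clip_{\tau_t}(g_t)$ with deterministic $\psi_t\ge0$. On $\mathcal B^c$, it follows that
\[
\ip w{\bar x}\ge Y:=-\sum_t\psi_t(X_t-\E X_t).
\]
Lemma \ref{lem:ui} now gives
\[
\E[f(\bar x)-f_\star]\ge\E[(1+Y)_+\one_{\mathcal B^c}]\ge1-O(\de^{-1/4}),
\]
which completes the proof. \qed

\end{document}
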